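# Thinning Instead of Weighting: The Cost of Unknown Participation Statistics in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients in federated learning participate with unknown probabilities, a lightweight remedy is to weight each update by an online estimate of the inverse probability, as in FedAU. The resulting convergence bound contains a weight error term of order $1/(pT)$, up to logarithms, where $p$ is the smallest probability and $T$ is the number of rounds. This term does not decrease with the number of clients $N$, although the clients' estimation errors are independent. We ask whether these errors average out. We show that they need not: on smooth non-convex objectives, the model can memorize the participation history and align itself with the errors. This gives an $\tilde\Omega(1/(pT))$ lower bound for *every* regular rule with positive weights, including FedAU. We then show that the cost can be removed if clients may discard updates. In our algorithm, FedTU, a client uses its estimate as a probability of uploading instead of as a multiplier. Outside an event of exponentially small probability, its entire training trajectory coincides with that of federated averaging with *known* probabilities. In one regime, every regular positive rule has worst-case error $\Omega(1/\log^2T)$, while FedTU has error $\mathcal O(1/T)$.

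## 1 Introduction

We study federated learning (FL) with $N$ clients and the objective

$$f(\mathbf x):=\frac1N\sum_{n=1}^N F_n(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

In each round, client $n$ is available with an unknown probability $p_n\ge p$. Plain federated averaging (FedAvg; McMahan et al., 2017) then favors frequent participants. The FedAU algorithm of Wang & Ji (2024) corrects this by multiplying each update by an estimate $\omega_t^n>0$ of $1/p_n$, computed from the client's own history.

**The Weight Error Term.** In their analysis, not knowing $\{p_n\}$ costs a multiple of

$$\frac1{NT}\sum_{t=0}^{T-1}\sum_{n=1}^N\mathbb E\big[(p_n\omega_t^n-1)^2\big], \tag{2}$$

which they bound by $\mathcal O(\log^2T/(pT))$. When all $p_n$ are of order $p$, the error from sampling the clients is of order $1/\sqrt{NpT}$. The weight error therefore dominates once $N\gg pT$, which is the usual situation in cross-device FL.

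It is tempting to regard this as slack in the proof. Expression (2) squares each client's error before averaging, whereas the server averages first, and the errors are independent and nearly centered. This leads to our question:

*Do the weight estimation errors of many clients **average out**? If they do not, can a **lightweight** method avoid their cost?*

**Our Contributions.**

1. We show that the errors do not average out in the worst case. Every regular rule with positive weights has error $\tilde\Omega(1/(pT))$, where $N$ enters only through a logarithm. The weight error term of FedAU is thus tight up to logarithms, and a better positive estimator cannot remove it.
2. We show that a client can turn its unknown participation process into an *exactly* i.i.d. process of known rate, online and with one counter. The failure probability over an infinite horizon is exponentially small in the length of a warm-up, and the exponent has the optimal order.
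3. We obtain FedTU (**Fed**Avg with **t**hinning of **u**nknown participation). It attains the bound of FedAvg with known probabilities plus an exponentially small term. For large $N$, this improves on every regular positive rule by a factor $\tilde\Omega(1/p)$.

**Related Work.** Variance reduction methods handle unknown participation by storing an update for every client (Gu et al., 2021; Jhunjhunwala et al., 2022). Among lighter methods, Sun et al. (2025) use inverse empirical frequencies under correlated participation. FedAWE and FedSWE (Xiang et al., 2024; 2026) combine gossiping with a weight equal to the time since the last participation, and they allow time-varying probabilities. These methods all use positive multipliers. The FedAWE bound also has a term of order at least $1/(pT)$, because it requires a step size of order at most $p$. We know of no earlier lower bound for this family of weight rules.

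Our lower bound borrows the idea of encoding data in the iterate from Schliserman et al. (2024), and the use of nearly orthogonal directions from Feldman (2016). Both works concern generalization in stochastic convex optimization. Here the data are the participation times, and they must be memorized in logarithmically many effective steps, with smoothness and initial gap independent of $N$ and $T$.

The exchangeability argument behind our thinning is Vovk's proof that online conformal $p$-values are independent (Vovk, 2002; see also Angelopoulos et al., 2024, Chapter 8). Our contribution is its use to regulate participation. Bernoulli factories (Keane & O'Brien, 1994) also transform unknown coins, but they consume fresh samples for each output, whereas our rule reuses one history indefinitely.

## 2 FedAvg with Positive Aggregation Weights

We use Algorithm 1 of Wang & Ji (2024). Let $\mathbb 1_t^n$ indicate that client $n$ is available in round $t$. Such a client takes $I$ local stochastic gradient steps of size $\gamma$ from $\mathbf x_t$, producing a displacement $\Delta_t^n$. The server sets

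$$\mathbf x_{t+1}=\mathbf x_t+\frac\eta N\sum_{n=1}^N w_t^n\Delta_t^n,\qquad w_t^n:=\mathbb 1_t^n\,\omega_t^n. \tag{3}$$

We call $w_t^n$ the *applied weight*. We take $T$ divisible by $4$. To avoid counting the early rounds, in which little can be known about $p_n$, we measure

$$\mathrm{Err}_T:=\frac2T\sum_{t=T/2}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2 .$$

A *weight rule* computes $\omega_t$ from the client's own record $\mathbb 1_0,\dots,\mathbb 1_{t-1}$ and a private random seed. All clients run the same rule with independent seeds. The rule may depend on $p,N,T$ and the problem constants, but not on $p_n$ or the objectives. We write $\mathbb E_\theta$ for expectation when the client's probability is $\theta$.

**Definition 1.** Let $A,B\ge1$.

- A rule is *$A$-regular* if, for every $\theta\in[p,2p]$, we have $\mathbb E_\theta[(\theta\omega_t)^2]\le A$ for all $t<T$, and $\mathbb E_\theta[\theta\omega_t]\ge1/A$ for $T/2\le t<T$.
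- A rule is *$B$-positive* if $\omega_t\ge1/B$ always, and either it is deterministic or its values lie in a finite set with spacing at least $1/B$.

Regularity only asks that the weights have the right order of magnitude. Our bound depends on $B$ only logarithmically. FedAU with any cutoff $K\in[1/p,\infty]$, inverse empirical frequencies, and times since the last participation all qualify with $A=32$ and $B=1$ (Appendix A.1).

**Theorem 1** (Cost of positive weights, informal). *For every regular positive rule and every large $N$, there are smooth objectives on which $\mathrm{Err}_T=\tilde\Omega(1/(pT))$.*

The formal version is Theorem 2. There are two reasons behind it. First, a rule that adapts to $p_n$ must correlate its future weights with its past participation. Second, a positive weight leaves a trace in the model whenever the client participates. A high-dimensional model can store these traces and move to a region where the clients about to be overweighted all pull in the same direction.

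## 3 FedTU: Thinning of Unknown Participation

**Intuition.** Theorem 1 suggests that a client should keep its estimation error from reaching the model. Dropping updates can do this, because a dropped update looks the same as an absence.

**Problem 1** (Goal of thinning, informal). *Choose upload indicators $J_t^n\le\mathbb 1_t^n$ online so that they are i.i.d. Bernoulli with a parameter $q_n$ known to the client.*

**Technical Challenge.** If $p_n$ were known, an available client would upload with probability $q_n/p_n$. When an estimate replaces $p_n$, its error is shared by many rounds. With a frozen estimate, for example, the uploads are a mixture of i.i.d. processes, and their frequency eventually reveals the error.

**Key Idea.** We use the running frequency $\hat p$, *including the current round*, and upload with probability $q_n/\hat p$. Given the count so far and everything that happens later, the current round is a participation with probability exactly $\hat p$. As long as $\hat p\ge q_n$, it is therefore an upload with probability exactly $q_n$. The estimation error cancels when time is read backwards.

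**Online Algorithm.** Each client keeps two scalars, $M_n$ and $q_n$.

> **Algorithm 1: FedTU at client $n$.** Input: warm-up length $m$, slack $\zeta\in(0,1/3]$.
>
> 1. In rounds $0,\dots,m-1$, upload nothing and count the participations in $M_n$.
> 2. Set $q_n\leftarrow(1-\zeta)M_n/m$, and reset $M_n\leftarrow0$.
> 3. In every round $t\ge m$ with $\mathbb 1_t^n=1$:
>    - Set $M_n\leftarrow M_n+1$ and $\hat p\leftarrow M_n/(t-m+1)$.
>    - If $t\ge2m$, then with probability $\min\{1,q_n/\hat p\}$ compute $\Delta_t^n$ and upload $\Delta_t^n/q_n$.

This is a weight rule with $\omega_t^n\in\{0,1/q_n\}$. When $\hat p\ge q_n>0$, its average over the coin flip is the familiar weight $1/\hat p$, to which Theorem 1 applies.

**Compatibility with Other Algorithms and Privacy.** If $p$ is known, all clients can skip the first phase and use a common $q<p$. By Theorem 3, the uploads are then within total variation distance $\epsilon_0:=Ne^{-m(p-q)^2/(2p)}$ of uniform Poisson sampling. Any high-probability guarantee for any FL algorithm under Poisson sampling thus transfers with additional failure probability $\epsilon_0$. Likewise, an $(\epsilon,\delta_0)$-differential privacy guarantee for the released models becomes $(\epsilon,\delta_0+(1+e^\epsilon)\epsilon_0)$.

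## 4 Convergence Analysis

We work under the assumptions of Wang & Ji (2024).

**Assumption 1.** Each $F_n$ is $L$-smooth, and $f(\mathbf x_0)-\inf f\le\mathcal F$.

**Assumption 2.** Stochastic gradients are unbiased with variance at most $\sigma^2$. Their noise is independent across rounds, clients and local steps.

**Assumption 3.** $\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|\le\delta$ for all $\mathbf x$ and $n$.

**Assumption 4.** The variables $\mathbb 1_t^n\sim\mathrm{Bernoulli}(p_n)$, with $p_n\ge p$, are mutually independent and independent of the gradient noise.

**Assumption 5.** $\|\nabla f(\mathbf x)\|\le G$ for all $\mathbf x$.

**Main Results.** All proofs are in Appendix B.

**Theorem 2** (Cost of positive weights, formal). *For each $A\ge1$ there are $c,C>0$ with the following property. Let $p\le c$, $pT\ge C$ and $N\ge T^2$. Take any $A$-regular, $B$-positive rule, and let $I=1$, $\sigma=0$ and $\gamma\eta\le1/L$. Then there are probabilities $p_n\in[p,2p]$ and objectives, in dimension polynomial in $N$ and $B$, that satisfy Assumptions 1–5 with $G=\delta$ and for which*

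$$\mathrm{Err}_T\ge\frac{c\,\min\{\delta^2,L\mathcal F\}}{pT\,\big(\log^4(pT)+\log(NB)\big)}. \tag{4}$$

*If also $|\mathbb E_\theta[\theta\omega_t]-1|<1/(8A)$ for all $\theta\in[p,2p]$ and $T/2\le t<T$, then all $p_n$ can be taken equal.*

The last statement covers FedAU with $K=\infty$. On such an instance plain FedAvg has no bias to correct, yet the estimated weights still incur (4).

**Theorem 3** (Exact thinning). *Let $X_1,X_2,\dots$ be i.i.d. $\mathrm{Bernoulli}(\theta)$, and let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$. For $0<q<\theta$, put*

$$\hat p_k:=\frac1k\sum_{i\le k}X_i,\qquad J_k:=X_k\,\mathbb 1\{U_k\hat p_k\le q\}.$$

*(a) On the same probability space there is an i.i.d. $\mathrm{Bernoulli}(q)$ sequence $(J_k^*)$ such that, for every $m\ge1$,*

$$\Pr\{J_k\ne J_k^*\text{ for some }k>m\}\le e^{-m(\theta-q)^2/(2\theta)}.$$

*(b) Let $p\le1/2$ and $q\in[p/2,p)$. If $J\le X_{m+1}$ is any bit computed from $X_1,\dots,X_{m+1}$ and independent randomness, without knowing $\theta$, then for an absolute constant $C$,*

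$$\max_{\theta\in[p,2p]}\big|\Pr\nolimits_\theta\{J=1\}/q-1\big|\ge e^{-C(1+pm)}.$$

Part (a) controls the joint law of all future rounds. Part (b) shows that, even for a single round, no method improves on the order $pm$ of the exponent.

**Corollary 4** (Convergence of FedTU). *Let $m=T/4$, $\zeta=1/3$ and $Q\ge\frac2N\sum_n1/p_n$. Choose*

$$\gamma=\frac1{4\sqrt{15}\,LI\sqrt T},\qquad \gamma\eta=\min\Big\{\sqrt{\tfrac{\mathcal FN}{Q(I\delta^2+\sigma^2)LIT}};\ \tfrac1{4LI};\ \tfrac N{54LIQ}\Big\}.$$

*Under Assumptions 1–5, FedTU satisfies*

$$\mathrm{Err}_T\le\mathcal O\left(\sqrt{\frac{L\mathcal FQ\,(\delta^2+\sigma^2/I)}{NT}}+\frac{L\mathcal F(1+Q/N)+\delta^2+\sigma^2/I}{T}\right)+3G^2Ne^{-pT/432}. \tag{5}$$

The $\mathcal O(\cdot)$ part of (5) is the bound for known probabilities. The term $(G^2+\delta^2)\log^2T/(pT)$ in Corollary 4 of Wang & Ji (2024) has been replaced by an exponentially small one.

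To compare (4) and (5), take $L=\mathcal F=\delta=G=1$, $\sigma=0$, $Q=2/p$, $N\ge T^2$ and $pT\ge C\log N$ for a large constant $C$. FedTU then has error $\mathcal O(1/T)$, while every regular positive rule has worst-case error $\tilde\Omega(1/(pT))$. For $N=T^2$, $pT=C\log N$ and $B$ polynomial in $T$, this lower bound is $\Omega(1/\log^2T)$.

## 5 Conclusion

The weight error term reflects a real worst-case cost of positive aggregation weights, and thinning removes it with two scalars per client. Our lower bound concerns the expected error averaged over rounds, with one local step, a constant step size, and large $N$ and $d$. We do not claim that practical models memorize in this way, and we have run no experiments. Exact thinning of Markovian participation is a natural next question.

# Appendix

## A Additional Discussion

### A.1 Rules Covered by Theorem 2

The following rules are deterministic with $\omega_t\ge1$, so they are $1$-positive. We take $pT$ large and put $M:=\sum_{s<t}\mathbb 1_s$.

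*Time since the last participation.* Here $\omega_t$ is a geometric variable truncated at $t+1$. Hence $\theta\omega_t$ has mean $1-(1-\theta)^{t+1}$ and second moment at most $2$.

*Inverse frequency.* For $\omega_t=(t+1)/(M+1)$, the mean of $\theta\omega_t$ is again $1-(1-\theta)^{t+1}$. Its second moment is at most $2$, because

$$\mathbb E\frac1{(M+1)^2}\le\mathbb E\frac2{(M+1)(M+2)}\le\frac2{(t+1)(t+2)\theta^2}.$$

*FedAU with $K\ge1/p$.* Here $\omega_t$ is the average of the completed participation intervals, each cut off at $K$, or $1$ if there are none. It is at most the supremum of the running averages of i.i.d. cutoff geometric variables. These averages form a reverse martingale, so Doob's inequality gives $\mathbb E_\theta(\theta\omega_t)^2\le8$.

The number of completed intervals is at most $M+t/K$. By Markov's inequality it is at most $8\theta t$ with probability at least $3/4$. For $t\ge T/2$, their total length is at least $t/2$ with probability at least $1-e^{-\theta t/2}\ge3/4$. Thus $\mathbb E_\theta[\theta\omega_t]\ge1/32$.

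For $K=\infty$ and $M\ge1$, we have $\mathbb E[\omega_t\mid M]=(t+1)/(M+1)$. It follows that $\mathbb E_\theta[\theta\omega_t]=1-(1-\theta)^{t+1}-\theta t(1-\theta)^t$, so the last statement of Theorem 2 applies.

### A.2 A Silent Warm-up Alone Is Not Enough

Suppose that a client is silent for $m=T/2$ rounds, observes $M$ participations, and then uses the frozen weight $\omega=(m+1)/(M+1)$. This rule is regular but not positive. It nevertheless obeys (4) with $B=T$.

To see this, use the notation of Appendix B with $p_n=p$, $t_1=3T/4$ and $t_2=H=T$. Let the label be $\operatorname{sign}(\omega-\mathbb E\omega)$ if the client participates in $[T/2,t_1-\ell)$, and $0$ otherwise. This label is a function of past applied weights, and it gives $\Gamma\ge cT\,\mathbb E|p\omega-\mathbb E[p\omega]|$.

By the Berry–Esseen theorem, the events $M\ge pm$ and $M\le pm-\sqrt{pm}$ each have probability at least $c$. The values of $p\omega$ on them differ by at least $c/\sqrt{pm}$. Hence $\Gamma\ge c\sqrt{T/p}$. The proof in Appendix B.4 now applies after deleting the silent rounds, during which the model does not move.

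## B Proofs

### B.1 Preliminaries

In B.2–B.4, $c$ and $C$ are positive constants that depend only on $A$ and may change from line to line. We write $\|X\|_2:=(\mathbb EX^2)^{1/2}$ and

$$\lambda:=\log(pT),\qquad \ell:=\Big\lfloor\frac1{256A^3p}\Big\rfloor,\qquad \bar w_t:=\frac1N\sum_nw_t^n,\qquad S_t:=\sum_{s<t}\bar w_s .$$

Under the hypotheses of Theorem 2, we may assume $p\le1/4$ and $c/p\le\ell\le T/8$.

### B.2 Future Weights Are Predictable

For an interval $[t_1,t_2)$ and random *labels* $s_n\in[-1,1]$, put $W^n:=\sum_{t=t_1}^{t_2-1}w_t^n$ and

$$\Gamma:=\frac1N\sum_n\mathbb E[W^ns_n]-\Big(\frac1N\sum_n\mathbb EW^n\Big)\Big(\frac1N\sum_n\mathbb Es_n\Big).$$

**Lemma B.1.** *For every $A$-regular rule there are probabilities $p_n\in[p,2p]$, rounds $3T/4\le t_1<t_2\le T$, a number $H\ge\max\{\ell,t_2-t_1\}$, and labels $s_n$ determined by $(\mathbb 1_t^n)_{t<t_1-\ell}$, such that*

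$$|\Gamma|\ge c\,\lambda^{-2}\sqrt{H/p}.$$

*Under the additional hypothesis of Theorem 2, all $p_n$ are equal.*

*Proof.* Let $\mathcal T:=\{3T/4,\dots,T-1\}$ and $\mu(\theta):=\frac4T\sum_{t\in\mathcal T}\mathbb E_\theta[\theta\omega_t]$. By regularity, $\mu\ge1/A$ on $[p,2p]$.

*Case 1: $\mu(2p)-\mu(p)\ge1/(4A)$.* Give $\lfloor N/2\rfloor$ clients probability $2p$ and label $1$. Give the others probability $p$ and label $0$. With $[t_1,t_2)=\mathcal T$ and $H=T$, we get $\Gamma\ge cT\ge c\sqrt{H/p}$. The additional hypothesis of Theorem 2 excludes this case.

*Case 2: otherwise.* By the mean value theorem, some $\theta\in[p,2p]$ has $\theta\mu'(\theta)\le1/(2A)$. Give every client this probability. Differentiating the Bernoulli likelihood, as in the proof of the Cramér–Rao bound, gives

$$\theta\mu'(\theta)=\mu(\theta)+\frac1{1-\theta}\cdot\frac4T\sum_{t\in\mathcal T}\sum_{s<t}\mathrm{Cov}(\theta\omega_t,\mathbb 1_s).$$

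Since $\theta\le1/2$, the double sum is at most $-T/(16A)$.

We split the past by scale. Let $H_k:=2^k\ell$ and $\pi_k(t):=(\lfloor t/H_k\rfloor-1)H_k$. Then $[0,t)$ is the disjoint union of $[\pi_0(t),t)$ and the intervals

$$\mathcal J_k(t):=[\pi_{k+1}(t),\pi_k(t))\cap[0,\infty),\qquad H_k\le T.$$

The first interval has length less than $2\ell$. By Cauchy–Schwarz, it contributes at most $\sqrt{4A\ell p}\le1/(8A)$ in absolute value for each $t$. The other intervals therefore contribute at most $-T/(32A)$ in total.

The interval $\mathcal J_k(t)$ has length at most $2H_k$. It is the same for all $t$ in a block $[jH_k,(j+1)H_k)$, and it ends at least $\ell$ rounds before that block. There are at most $C\lambda$ scales, and at most $2T/H_k$ blocks at scale $k$. By the pigeonhole principle, there are a scale $H=H_k$ and a block, meeting $\mathcal T$ in $[t_1,t_2)$, such that

$$|\mathrm{Cov}(\tilde W,Z)|\ge\frac{cH}\lambda,\qquad \tilde W:=\sum_{t=t_1}^{t_2-1}\theta\omega_t,\qquad Z:=\sum_{s\in\mathcal J_k(t_1)}(\mathbb 1_s-\theta). \tag{6}$$

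It remains to replace $Z$ by a bounded label. Let $v:=\sqrt{1+pH}$ and $b:=3\lambda v$, and let the label $s$ be $Z/b$ clipped to $[-1,1]$. For $|a|\le1$ we have $\mathbb Ee^{a(\mathbb 1_t-\theta)}\le e^{\theta a^2}$, so $\mathbb Ee^{|Z|/v}\le2e^4$. Using $x^2\le2v^2e^{x/v}$ for $x\ge0$,

$$\mathbb E(Z-bs)^2\le4e^4v^2e^{-3\lambda}\le C/(pT)^2 .$$

Since $\|\tilde W\|_2\le\sqrt AH$, replacing $Z$ by $bs$ changes the covariance in (6) by at most $CH/(pT)$. For large $pT$ this is at most half of $cH/\lambda$. Hence

$$|\mathrm{Cov}(\tilde W,s)|\ge\frac{cH}{\lambda^2v}\ge c\lambda^{-2}\sqrt{H/p},$$

where we used $pH\ge p\ell\ge c$. Finally, $\mathbb 1_t$ is independent of $(\omega_t,s)$ for $t\ge t_1$, so $\Gamma=\mathrm{Cov}(\tilde W,s)$. ∎

### B.3 The Model Can Memorize the Applied Weights

The next lemma is deterministic. Fix $\alpha\in(0,1]$, $S^*\ge1$ and $1\le t_0\le t_1<T$. Put

$$\rho:=\frac\alpha{2S^*NB},\qquad r:=\frac{\alpha\rho}{2NB}.$$

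Let $\mathcal P$ be a finite set of nonnegative arrays $(w_t^n)_{t<T,\,n\le N}$ with these properties:

- **(P1)** Every array has $1/(NB)\le\bar w_t\le1/\alpha$ for all $t$.
- **(P2)** In the first round where two arrays differ, some entry differs by at least $1/B$.
- **(P3)** Every array has $S_{t_0}\le S^*$ and $S_{t_1}\ge S^*+\big(3+\log_2(2/r^2)\big)/\alpha$.

The *prefix* of an array is its restriction to the rounds $t<t_0$.

**Lemma B.2.** *Assign arbitrary labels $s_n(a)\in[-1,1]$ to each prefix $a$. There are smooth functions $\Phi_1,\dots,\Phi_N$ with a distinguished coordinate $u$ such that:*

1. *$|\Phi_n|$, $\|\nabla\Phi_n\|$ and $\|\nabla^2\Phi_n\|$ are bounded everywhere by an absolute constant $C_0$.*
2. *For every array in $\mathcal P$, with prefix $a$, the iteration*
$$\xi_0=0,\qquad \xi_{t+1}=\xi_t-\frac\alpha N\sum_nw_t^n\nabla\Phi_n(\xi_t)$$
*has $|u_t|\le1$ for all $t\le T$, and $\partial_u\Phi_n(\xi_t)=u_t-s_n(a)$ for all $n$ and all $t_1\le t<T$.*

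*The dimension is $\mathcal O(S^*N^2B+\log|\mathcal P|)$.*

*Proof.* **Construction.** Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\phi:\mathbb R\to[0,6]$ is nondecreasing, with $\phi'=1$ on $[0,4]$ and $\phi'=0$ outside $[-1,5]$.

Let $D:=\lceil\alpha/\rho\rceil$. The variable $\xi=(\tau,\mathbf y,\mathbf z,u)$ consists of a scalar clock $\tau$, a tape $\mathbf y=(y_{n,j})_{n\le N,\,0\le j\le D}$, a register $\mathbf z$, and the scalar $u$. Call column $j$ of the tape *active* if $|\tau/\rho-j|<1$.

A prefix $a$ determines the clock values $\tau_t^a:=\alpha S_t/S^*\in[0,\alpha]$ for $t<t_0$. By (P1), consecutive values differ by at least $2\rho$, so each column is active at no more than one of them. Let $P_a$ project onto the columns that are active at one of these values. Define $\mathbf y_a$ by

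$$(\mathbf y_a)_{n,j}:=\frac{\alpha\rho}N\sum_{t<t_0}w_t^n\,\chi(\tau_t^a/\rho-j).$$

Choose unit vectors $\mathbf c_a$, one for each prefix, with pairwise inner products at most $1/4$. Normalized random sign vectors and Hoeffding's inequality show that they exist in dimension $\mathcal O(1+\log|\mathcal P|)$. Set

$$g(\tau):=\psi(\tau/\rho-D-1),\qquad \beta_a(\mathbf y):=\chi\Big(\frac{\|P_a\mathbf y-\mathbf y_a\|^2}{r^2}\Big),\qquad \psi_a(\mathbf z):=\psi\Big(\frac{30\langle\mathbf c_a,\mathbf z\rangle}{\sqrt{1+9\|\mathbf z\|^2}}-8\Big).$$

The functions are defined by

$$\begin{aligned}-\Phi_n:={}&\frac{\phi(\tau)}{S^*}+\rho^2\sum_{j=0}^D\chi(\tau/\rho-j)\sin(y_{n,j}/\rho)+r^2g(\tau)\sum_a\beta_a(\mathbf y)\,\phi(\langle\mathbf c_a,\mathbf z\rangle)\\&+\frac12\phi(\|\mathbf z\|^2)+\frac12\sum_a\psi_a(\mathbf z)\Big(6-\phi\big((u-s_n(a))^2\big)\Big).\end{aligned}$$

In order, the five terms drive the clock, write the tape, seed the register, amplify it, and read out the labels.

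**Smoothness.** Suppose that prefixes $a\ne a'$ first differ in round $t$. Then $\tau_t^a=\tau_t^{a'}$, and some column $j$ has $\chi(\tau_t^a/\rho-j)=1$. Both projections retain this column. By (P2), $\mathbf y_a$ and $\mathbf y_{a'}$ differ in one of its entries by at least $\alpha\rho/(NB)=2r$. The sets $\{\|P_a\mathbf y-\mathbf y_a\|<r\}$ are therefore disjoint.

Next, $\psi_a$ vanishes with all its derivatives unless $\mathbf c_a$ has inner product greater than $0.8$ with $3\mathbf z/\sqrt{1+9\|\mathbf z\|^2}$, a vector of norm less than $1$. This cannot happen for two prefixes, since $\|\mathbf c_a+\mathbf c_{a'}\|\le\sqrt{2.5}<1.6$.

At any point, then, each sum over $a$ has at most one contributing summand, and the sum over $j$ has at most two. Each differentiation costs $\mathcal O(1/\rho)$ in the second term and $\mathcal O(1/r)$ in the third, since $r\le\rho\le1$. It costs $\mathcal O(1)$ in the other terms, because $\phi'$ has compact support. The prefactors $\rho^2$ and $r^2$ give claim 1.

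**Recording.** While $\tau_t\le(D+1)\rho$, we have $g=g'=0$. The last two terms have zero gradient at $\mathbf z=0$. So only the first two terms act, and $\mathbf z_t$ and $u_t$ stay at zero.

By induction, $\tau_t=\alpha S_t/S^*$ throughout this phase. Indeed, all earlier clock increments were at least $2\rho$, so a column that is active now has never been active before and is still zero. Since $\sin0=0$, the second term exerts no force on $\tau$. It writes $\frac{\alpha\rho}Nw_t^n\chi(\tau_t/\rho-j)$ into $y_{n,j}$. This phase contains all rounds $t<t_0$, so at its end $P_a\mathbf y=\mathbf y_a$ for the true prefix $a$.

**Amplification.** Once $\tau_t>(D+1)\rho$, we claim that $\tau_t$ is nondecreasing, $\mathbf y$ is constant, $\mathbf z_t=\nu_t\mathbf c_a$ with $\nu_t\ge0$ nondecreasing, and $|u_t|\le1$. Each step preserves these properties:

- No column is active. We have $\beta_a=1$ and $\beta_{a'}=0$ for $a'\ne a$, all with zero gradient. So $\mathbf y$ does not move.
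- We have $-\partial_\tau\Phi_n=\phi'(\tau)/S^*+r^2g'(\tau)\phi(\nu)\ge\phi'(\tau)/S^*$.
- At $\nu\mathbf c_a$, every $\psi_{a'}$ with $a'\ne a$ vanishes locally, and $\nabla\psi_a$ is a nonnegative multiple of $\mathbf c_a$. Hence $-\nabla_{\mathbf z}\Phi_n$ is a multiple of $\mathbf c_a$ with coefficient at least $r^2g(\tau)\phi'(\nu)+\phi'(\nu^2)\nu$.
- We have $\partial_u\Phi_n=\psi_a(\mathbf z)(u-s_n(a))$. Since $\alpha\bar w_t\le1$, the next value of $u$ is a convex combination of $u_t$ and the labels.

In particular, $\tau_t\ge\min\{4,\alpha S_t/S^*\}$ for all $t$. Let $t'$ be the first round with $S_{t'}\ge S^*+2$. Then $S_{t'}\le S^*+3/\alpha$. For $t\ge t'$ we have $\tau_t\ge\alpha+4\rho\ge(D+2)\rho$, so $g(\tau_t)=1$. From that round on, as long as $\nu_t\le1$,

$$\nu_{t+1}+r^2\ge(1+\alpha\bar w_t)(\nu_t+r^2)\ge2^{\alpha\bar w_t}(\nu_t+r^2).$$

By (P3), $\alpha(S_{t_1}-S_{t'})\ge\log_2(2/r^2)$, and so $\nu_{t_1}\ge1$. Since $30/\sqrt{10}>9$, we get $\psi_a(\mathbf z_t)=1$ for all $t\ge t_1$. This proves claim 2. ∎

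### B.4 Proof of Theorem 2

Put $h:=\gamma\eta$, $\kappa^2:=\min\{\delta^2,L\mathcal F\}$ and $\Lambda:=\lambda^4+\log(NB)$. Take $\mathbf x_0=0$. Let $C_*$ be a sufficiently large constant depending on $A$.

*Case 1: $hL\ge C_*p\Lambda$.* Take the probabilities, interval and labels of Lemma B.1, and let $t_0:=t_1-\ell\ge T/2$. **By positivity, $\mathbb 1_t^n=\mathbb 1\{w_t^n>0\}$, so the labels are functions of the prefix.** Put

$$C_1:=\max\{C_0,2A\},\qquad \alpha:=\frac{hL}{C_1},\qquad \bar s:=\frac1N\sum_ns_n,\qquad Y:=\frac1N\sum_nW^n(s_n-\bar s).$$

We first find a good event. Regularity gives $\mathbb Ew_t^n\le A$ and $\mathbb E(w_t^n)^2\le A/p$. By Chebyshev's inequality and a union bound, the probability that some round is empty or has $\bar w_t>2A$ is at most

$$Te^{-Np}+\frac T{ANp}\le\frac2{pT}\le\frac14 .$$

Write $w_t^n=p_n\omega_t^n+(\mathbb 1_t^n-p_n)\omega_t^n$, where the second parts are martingale differences. The sum of a client's applied weights over any interval then has $L^2$ norm at most $\sqrt A(T+\sqrt{T/p})\le2\sqrt AT$. Since the clients are independent and $N\ge T^2$,

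$$\mathbb E|S_t-\mathbb ES_t|\le2\sqrt A,\qquad \mathbb E|Y-\Gamma|\le6\sqrt A.$$

For the second bound, let $\bar W$ be the average of the $W^n$. The three fluctuations $\frac1N\sum_n(W^ns_n-\mathbb E[W^ns_n])$, $(\bar W-\mathbb E\bar W)\bar s$ and $\mathbb E\bar W\,(\bar s-\mathbb E\bar s)$ each contribute at most $2\sqrt A$.

Let $C_2:=40\sqrt A$. By Markov's inequality, the following event $\mathcal E$ has probability at least $1/2$:

- Every round is nonempty and has $\bar w_t\le2A$.
- Each of $|S_{t_0}-\mathbb ES_{t_0}|$, $|S_{t_1}-\mathbb ES_{t_1}|$ and $|Y-\Gamma|$ is at most $C_2$.

Let $\mathcal P$ be the set of arrays that can occur on $\mathcal E$, and let $S^*:=\mathbb ES_{t_0}+C_2$. Property (P1) is immediate. Finiteness and (P2) follow from $B$-positivity. For a deterministic rule, note that equal past applied weights imply an equal current $\omega_t^n$, so a first difference is between $0$ and $\omega_t^n\ge1/B$.

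For (P3), regularity gives $S_{t_1}\ge S^*+\ell/A-2C_2$ on $\mathcal E$. Both $S^*$ and $1/\alpha$ are at most $CT$, so $\log_2(2/r^2)\le C\log(NB)$. Since $\alpha\ell\ge cC_*\log(NB)$ and $\alpha\le1$, property (P3) holds for large $C_*$. Also $\log|\mathcal P|\le NT\log(2+2ANB)$, so the dimension is polynomial in $N$ and $B$.

Apply Lemma B.2, and define

$$F_n(\mathbf x):=\frac{LR^2}{C_1}\Phi_n(\mathbf x/R),\qquad R:=\frac\kappa{2L}.$$

These functions are $L$-smooth, with $\|\nabla F_n\|\le\delta/2$ and $f(\mathbf x_0)-\inf f\le2LR^2\le\mathcal F$. The rescaled iterates $\mathbf x_t/R$ follow the iteration of the lemma. On $\mathcal E$, for $t_1\le t<t_2$, we therefore have

$$\|\nabla f(\mathbf x_t)\|\ge\frac\kappa{2C_1}|u_t-\bar s|,\qquad \frac{u_t-u_{t+1}}\alpha=\bar w_t(u_t-\bar s)-\frac1N\sum_nw_t^n(s_n-\bar s).$$

Summing the identity over $t$ gives

$$2A\sum_{t=t_1}^{t_2-1}|u_t-\bar s|\ge|Y|-\frac2\alpha\ge|\Gamma|-\frac{C_2+2}\alpha\ge\frac{|\Gamma|}2 .$$

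The last step uses $|\Gamma|\ge c/(p\lambda^2)$ and $1/\alpha\le C_1/(C_*p\lambda^4)$, with $C_*$ large. By Cauchy–Schwarz and Lemma B.1,

$$\mathrm{Err}_T\ge\frac{c\,\kappa^2\Gamma^2}{HT}\ge\frac{c\,\kappa^2}{pT\lambda^4}.$$

*Case 2: $hL<C_*p\Lambda$.* Give every client probability $p$ and the same objective on $\mathbb R$,

$$f(x):=-\frac{\kappa^2}{C_3L}\phi(x/R),\qquad R^2:=\frac{\kappa^2}{L^2}(1+AhLT),\qquad C_3:=\max\{6,\sup\phi',\sup|\phi''|\}.$$

It satisfies the assumptions and has slope $-\kappa^2/(C_3LR)$ on $[0,4R]$. With probability at least $1/2$ we have $S_T\le2AT$. The iterates then travel at most $2AhT\kappa^2/(C_3LR)\le R$, so they remain on this slope. Hence

$$\mathrm{Err}_T\ge\frac{\kappa^2}{2C_3^2(1+AhLT)}\ge\frac{c\,\kappa^2}{pT\Lambda}.$$

Both cases give (4). The statement about equal probabilities follows from Lemma B.1. ∎

### B.5 Proof of Theorem 3

*(a)* Define

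$$V_k:=\begin{cases}U_k\hat p_k,&X_k=1,\\ \hat p_k+U_k(1-\hat p_k),&X_k=0,\end{cases}\qquad J_k^*:=\mathbb 1\{V_k\le q\}.$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $\hat p_k$ and all $(X_j,U_j)$ with $j>k$. By exchangeability, $\Pr\{X_k=1\mid\mathcal G_k\}=\hat p_k$. Since $U_k$ is independent of $(X_k,\mathcal G_k)$, the variable $V_k$ is uniform on $(0,1)$ given $\mathcal G_k$. Every $V_j$ with $j>k$ is $\mathcal G_k$-measurable. Thus each $V_k$ is independent of all later ones jointly, and $(J_k^*)$ is i.i.d. $\mathrm{Bernoulli}(q)$.

If $X_k=1$, then $J_k=J_k^*$. If $X_k=0$ and $\hat p_k\ge q$, both are zero. A disagreement therefore requires $\hat p_k<q$. The sequence $\hat p_k$ is a reverse martingale. For $a>0$, Doob's maximal inequality gives

$$\Pr\Big\{\inf_{k\ge m}\hat p_k<q\Big\}\le e^{amq}\,\mathbb Ee^{-am\hat p_m}\le\exp\big(m(aq-a\theta+\theta a^2/2)\big).$$

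Taking $a=(\theta-q)/\theta$ proves (a).

*(b)* There are coefficients $a_k\in[0,1]$ such that

$$\Pr\nolimits_\theta\{J=1\}=P(\theta):=\theta\sum_{k=0}^ma_k\binom mk\theta^k(1-\theta)^{m-k}.$$

The polynomial $E(z):=P(pz)/q-1$ has $E(0)=-1$. For complex $|z|\le3$, it satisfies $|E(z)|\le1+6(1+6p)^m\le7e^{6pm}$. Let $\epsilon:=\max_{[1,2]}|E|$.

Let $\varkappa\in(0,1)$ be the harmonic measure at $0$ of the slit $[1,2]$ in the domain $\{|z|<3\}\setminus[1,2]$. It is an absolute constant. Subharmonicity of $\log|E|$ gives

$$1=|E(0)|\le\epsilon^\varkappa\,(7e^{6pm})^{1-\varkappa},$$

which proves (b). ∎

### B.6 Proof of Corollary 4

We use Theorem 2 of Wang & Ji (2024) in the case of exact weights, which reads as follows. Suppose that Assumptions 1–4 hold with probabilities $q_n$, that $\omega_t^n=1/q_n$, and that $\frac1N\sum_n1/q_n\le Q$. If $\gamma\le\frac1{4\sqrt{15}LI}$ and $\gamma\eta\le\min\{\frac1{4LI};\frac N{54LIQ}\}$, then

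$$\frac1{T'}\sum_{t=0}^{T'-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\mathcal O\Big(\frac{\mathcal F}{\gamma\eta IT'}+\frac{\gamma\eta LQ(I\delta^2+\sigma^2)}N+\gamma^2L^2I(I\delta^2+\sigma^2)\Big). \tag{7}$$

By Chernoff's bound, the first-phase frequency of client $n$ lies in $[(1-\zeta/2)p_n,(1+\zeta/2)p_n]$, except with probability $2e^{-mp\zeta^2/12}$. In that case

$$(1-3\zeta/2)\,p_n\le q_n\le(1-\zeta/2)\,p_n. \tag{8}$$

Condition on a first phase in which (8) holds for all clients. Then $q_n\ge p_n/2$, so $\frac1N\sum_n1/q_n\le Q$. The counters are reset in round $m$, so Theorem 3(a) applies to each client independently. It gives independent $\mathrm{Bernoulli}(q_n)$ sequences, independent of the gradient noise. These agree with all uploads from round $2m=T/2$ on, except with probability $Ne^{-mp\zeta^2/8}$.

Run FedAvg from $\mathbf x_{T/2}=\mathbf x_0$ with these ideal sequences, weights $1/q_n$, and the same gradient randomness. This run satisfies (7) with $T'=T/2$, and substituting the step sizes gives the $\mathcal O(\cdot)$ term of (5). On the event of agreement, FedTU has the same trajectory. Squared gradient norms are nonnegative, so that event contributes at most this term to $\mathrm{Err}_T$.

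The remaining outcomes have total probability at most $3Ne^{-mp\zeta^2/12}=3Ne^{-pT/432}$. On them, $\|\nabla f\|^2\le G^2$ by Assumption 5, which is used only in this step. This proves (5). ∎
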